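# Short Proof of Global Convergence of a Discrete-Time Neural Network for Feasible Linear L₁ Estimation Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*— Xia, Sun, and Zheng proposed a discrete-time neural network for linearly constrained L₁ estimation. Their main theorem states that, for a feasible problem and any fixed step length $0<h<1/2$, the network converges from every initial state to an optimal solution. This paper gives a short proof of the whole theorem. The key estimate comes from subtracting two copies of one identity and squaring. It needs only the theorem of Pythagoras and a scalar function with slopes $\pm1$, in place of the variational and projection inequalities of earlier proofs. An orbit of period three shows that the theorem fails at $h=1/2$. For an image restoration model with one equality constraint and a nonempty box constraint, the same proof allows $0<h<2/3$.**

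***Index Terms*— Discrete-time neural network, global convergence, linear L₁ estimation problem, reflection.**

## I. Introduction

Least absolute deviation (L₁) estimation is a standard tool for fitting linear models to data with outliers. Its objective function is nonsmooth, and in image processing it involves many variables, so iterations built from matrix-vector products and simple activation functions are attractive. Starting from the continuous-time network in [2], Xia, Sun, and Zheng [1] proposed such an iteration. Their Theorem 1 states that it converges globally for every fixed step length $0<h<1/2$.

Three types of argument lead to this theorem. The first type, used in [1], treats the blocks of the state separately. It adapts three inequalities from [2], adds them, and bounds the norm of a $4\times4$ block matrix. The second type regards the optimality conditions as one linear variational inequality. The network then moves along the direction of He's projection and contraction method [3] (see also Solodov and Tseng [4]), and He's argument applies to a fixed step length. This is the closest earlier work and the simplest earlier proof known to us. It combines the variational inequality at a solution with the variational characterization of a projection. The third type views the network as a relaxed form of Tseng's splitting method [5] and uses the theory of monotone operators [6], [7].

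This paper gives a proof that needs neither of the two inequalities combined by He. We write the residual of the network in terms of the reflection associated with its activation function. The reflection does not increase distances, and the two matrices that appear in the resulting identity change lengths in exactly the same way. The key estimate follows at once. The only optimization result we quote is linear programming (LP) duality, which supplies an equilibrium point when the problem is feasible. Every earlier proof also needs such a point.

The ingredients are classical. Reflections are used by Lions and Mercier [8] and underlie the rewriting of complementarity problems as absolute value equations [9]. Related steps have been analyzed for nonexpansive maps [10] and for absolute value equations [11]. The resulting estimate is He's, and the final passage to the limit is the usual Fejér argument [12, Ch. 5]. Our contribution is the shorter route to that estimate for this network.

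Section II recalls the problem and the network. Section III proves the theorem and shows that it fails at $h=1/2$. Section IV treats the image restoration model, and Section V concludes.

## II. Linear L₁ Estimation Problem and Algorithm

### A. Problem and Existing Algorithm

The problem studied in [1] is

$$
\begin{aligned}
\min\quad & \|\mathbf{Dx}-\mathbf d\|_1\\
\text{s.t.}\quad & \mathbf{Bx}=\mathbf b,\quad \mathbf{Ax}\le\mathbf p,\quad \mathbf x\in X
\end{aligned}\tag{1}
$$

where $\mathbf D\in R^{m\times n}$, $\mathbf B\in R^{l\times n}$, $\mathbf A\in R^{r\times n}$, and $X\subset R^n$ is a box, that is, a product of nonempty closed intervals, possibly unbounded. We assume that (1) is feasible, as any statement about its optimal solutions must. No rank or uniqueness condition is imposed.

Let $\|\cdot\|$ denote the Euclidean norm and the induced matrix norm. As in [1], the three matrices are nonzero, and the pairs $(\mathbf D,\mathbf d)$, $(\mathbf B,\mathbf b)$, and $(\mathbf A,\mathbf p)$ are divided by $\|\mathbf D\|$, $\|\mathbf B\|$, and $\|\mathbf A\|$, respectively. The scaled data are marked by hats. Scaling changes neither the feasible set nor the optimal solutions. A constraint that is absent is omitted together with its state vector.

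The network of [1] is

$$
\begin{aligned}
\mathbf x(k+1)&=\mathbf x(k)+h\{F_1-\hat{\mathbf D}^TF_2-\hat{\mathbf B}^TF_3-\hat{\mathbf A}^TF_4\}\\
\mathbf y(k+1)&=\mathbf y(k)+h\{\hat{\mathbf D}F_1+F_2\}\\
\mathbf z_I(k+1)&=\mathbf z_I(k)+h\{\hat{\mathbf B}F_1+F_3\}\\
\mathbf z_{II}(k+1)&=\mathbf z_{II}(k)+h\{\hat{\mathbf A}F_1+F_4\}
\end{aligned}\tag{2}
$$

where the following residuals are evaluated at time $k$ (evident misprints in [1] are corrected):

$$
\begin{aligned}
F_1&=g_X(\mathbf x-\hat{\mathbf D}^T\mathbf y-\hat{\mathbf B}^T\mathbf z_I-\hat{\mathbf A}^T\mathbf z_{II})-\mathbf x\\
F_2&=g_{X_1}(\mathbf y+\hat{\mathbf D}\mathbf x-\hat{\mathbf d})-\mathbf y\\
F_3&=\hat{\mathbf B}\mathbf x-\hat{\mathbf b}\\
F_4&=g_{X_2}(\mathbf z_{II}+\hat{\mathbf A}\mathbf x-\hat{\mathbf p})-\mathbf z_{II}.
\end{aligned}
$$

Here $X_1=[-1,1]^m$ and $X_2=[0,\infty)^r$. Each activation function clips every coordinate to the corresponding interval of the indicated box.

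### B. Compact Form of the Network

Write $\mathbf s=(\mathbf y,\mathbf z_I,\mathbf z_{II})$, $S=X_1\times R^l\times X_2$, and $\mathbf u=(\mathbf x,\mathbf s)$. Let $g$ clip to the box $X\times S$, and put

$$
\mathbf G=\begin{pmatrix}\hat{\mathbf D}\\ \hat{\mathbf B}\\ \hat{\mathbf A}\end{pmatrix},\quad
\mathbf c=\begin{pmatrix}\hat{\mathbf d}\\ \hat{\mathbf b}\\ \hat{\mathbf p}\end{pmatrix},\quad
\mathbf C=\begin{pmatrix}\mathbf I&-\mathbf G^T\\ \mathbf G&\mathbf I\end{pmatrix},\quad
\mathbf q=\begin{pmatrix}\mathbf 0\\ \mathbf c\end{pmatrix}.
$$

The four residuals form the vector

$$
e(\mathbf u)=g(\mathbf{Cu}-\mathbf q)-\mathbf u\tag{3}
$$

and (2) becomes

$$
\mathbf u(k+1)=\mathbf u(k)+h\,\mathbf C\,e(\mathbf u(k)).\tag{4}
$$

## III. Global Convergence of the Algorithm

We begin with two lemmas. The first concerns lengths, and the second is the standard optimality condition for (1).

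**Lemma 1:** For every vector $\mathbf v$,

$$\|\mathbf C^T\mathbf v\|=\|\mathbf{Cv}\|\le 2\|\mathbf v\|.$$

*Proof:* Let $\mathbf v=(\mathbf v_1,\mathbf v_2)$. The vector $\mathbf v_\perp=(-\mathbf G^T\mathbf v_2,\mathbf G\mathbf v_1)$ is orthogonal to $\mathbf v$. Hence $\mathbf{Cv}=\mathbf v+\mathbf v_\perp$ and $\mathbf C^T\mathbf v=\mathbf v-\mathbf v_\perp$ both have squared length $\|\mathbf v\|^2+\|\mathbf v_\perp\|^2$. Since $\mathbf G$ stacks at most three blocks of norm one, $\|\mathbf G^T\|^2=\|\mathbf G\|^2\le3$, and so $\|\mathbf v_\perp\|^2\le3\|\mathbf v\|^2$. ∎

The next proof uses LP duality in the following form [13, Theorem 11.42 and Example 11.43]. Let $L(\mathbf x,\mathbf s)=\mathbf s^T(\mathbf{Gx}-\mathbf c)$. If $X$ and $S$ are nonempty polyhedra and $\inf_X\sup_S L$ is finite, then $L$ has a saddle point. This is a pair $(\mathbf x^*,\mathbf s^*)\in X\times S$ such that

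$$
L(\mathbf x^*,\mathbf s)\le L(\mathbf x^*,\mathbf s^*)\le L(\mathbf x,\mathbf s^*)\quad\text{for all }(\mathbf x,\mathbf s)\in X\times S.
$$

**Lemma 2:** If (1) is feasible, then $e$ has a zero, and the $\mathbf x$-part of every zero is an optimal solution of (1).

*Proof:* For $\mathbf x\in X$, the value $\sup_S L(\mathbf x,\cdot)$ is $\|\hat{\mathbf D}\mathbf x-\hat{\mathbf d}\|_1$ if $\mathbf x$ is feasible and $+\infty$ otherwise. Thus $\inf_X\sup_S L$ is finite, and a saddle point exists. The $\mathbf x$-part of any saddle point minimizes $\sup_S L$ over $X$, so it solves (1).

It remains to identify the saddle points with the zeros of $e$. Let $\mathbf a=(\mathbf G^T\mathbf s,\ \mathbf c-\mathbf{Gx})$, so that $\mathbf{Cu}-\mathbf q=\mathbf u-\mathbf a$. Since $L$ is affine in each argument, $\mathbf u$ is a saddle point exactly when each $u_i$ lies in its interval, at the left end if $a_i>0$ and at the right end if $a_i<0$. This says that clipping $u_i-a_i$ returns $u_i$ for every $i$, that is, $e(\mathbf u)=\mathbf 0$. ∎

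We can now prove the main theorem of [1].

**Theorem 1:** Let (1) be feasible and let $0<h<1/2$. Then, from every initial state, the sequence $\mathbf u(k)$ generated by (2) converges, and the limit of $\mathbf x(k)$ is an optimal solution of (1).

*Proof:* Consider the reflection $\rho(\mathbf u)=2g(\mathbf u)-\mathbf u$. It acts on each coordinate as a continuous piecewise linear function with slopes $\pm1$, so it does not increase distances. Since $\mathbf C+\mathbf C^T=2\mathbf I$, (3) can be written as

$$
\mathbf C^T\mathbf u+\mathbf q+2e(\mathbf u)=\rho(\mathbf{Cu}-\mathbf q).\tag{5}
$$

Let $\mathbf u^*$ be any zero of $e$, and put $\mathbf v=\mathbf u(k)-\mathbf u^*$ and $\mathbf e_k=e(\mathbf u(k))$. Subtracting (5) at $\mathbf u^*$ from (5) at $\mathbf u(k)$ and using Lemma 1, we get

$$
\|\mathbf C^T\mathbf v+2\mathbf e_k\|\le\|\mathbf{Cv}\|=\|\mathbf C^T\mathbf v\|.\tag{6}
$$

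Squaring gives $\mathbf v^T\mathbf C\mathbf e_k\le-\|\mathbf e_k\|^2$. Together with $\|\mathbf C\mathbf e_k\|\le2\|\mathbf e_k\|$, this yields

$$
\|\mathbf u(k+1)-\mathbf u^*\|^2=\|\mathbf v+h\mathbf C\mathbf e_k\|^2\le\|\mathbf u(k)-\mathbf u^*\|^2-2h(1-2h)\|\mathbf e_k\|^2.\tag{7}
$$

A zero $\mathbf u^*$ exists by Lemma 2, so (7) shows that $\mathbf u(k)$ is bounded and $\sum_k\|\mathbf e_k\|^2<\infty$. Hence $\mathbf u(k)$ has a cluster point $\hat{\mathbf u}$, and $e(\hat{\mathbf u})=\mathbf 0$ by continuity. By (7) with $\mathbf u^*=\hat{\mathbf u}$, the distance $\|\mathbf u(k)-\hat{\mathbf u}\|$ is nonincreasing. It tends to zero along a subsequence, and therefore $\mathbf u(k)\to\hat{\mathbf u}$. By Lemma 2, the $\mathbf x$-part of $\hat{\mathbf u}$ solves (1). ∎

*Remark 1:* The saving over He's proof lies in the derivation of $\mathbf v^T\mathbf C\mathbf e_k\le-\|\mathbf e_k\|^2$. His argument tests the variational inequality for $\mathbf u^*$ at the projected point and tests the projection inequality at $\mathbf u^*$. It then adds the two, expands the resulting product, and discards a term by monotonicity. The single line (6) replaces these steps, while the remaining steps are common to both proofs. For a general convex set, the nonexpansiveness of $\rho$ would itself be deduced from the projection inequality. For a box it is read off from the slopes, so that inequality is not used indirectly either.

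The following example shows that the endpoint $h=1/2$ cannot be included.

*Example 1:* Let $n=m=l=r=1$, $\mathbf D=\mathbf B=\mathbf A=1$, $\mathbf d=\mathbf b=\mathbf p=0$, and $X=[-1,1]$. The only feasible point is $x=0$. Put $\sigma=y+z_I+z_{II}$. No clipping occurs as long as $|x-\sigma|\le1$, $|y+x|\le1$, and $z_{II}+x\ge0$. In that case one step of (2) adds $-h(\sigma+3x)$ to $x$ and adds $h(x-\sigma)$ to each of $y$, $z_I$, and $z_{II}$.

Table I lists an orbit for $h=1/2$, and its last three columns confirm that no clipping occurs. The orbit has period three, and $x(k)$ does not converge.

**TABLE I. Periodic Orbit in Example 1**

| $k$ | $x$ | $y$ | $z_I$ | $z_{II}$ | $x-\sigma$ | $y+x$ | $z_{II}+x$ |
|---|---|---|---|---|---|---|---|
| 0, 3 | 1/2 | 0 | −1 | 1 | 1/2 | 1/2 | 3/2 |
| 1 | −1/4 | 1/4 | −3/4 | 5/4 | −1 | 0 | 1 |
| 2 | −1/4 | −1/4 | −5/4 | 3/4 | 1/2 | −1/2 | 1/2 |

*Remark 2:* The proof printed in [1] uses $\|\mathbf C\mathbf e_k\|^2\le2\|\mathbf e_k\|^2$. The correct constant is 4, and it is attained at $k=0$ in Example 1. As (7) shows, the constant 4 gives exactly the range of step lengths stated in [1].

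## IV. Application to Image Restoration Model

In the model of [14], used in [1], an image is estimated by a weighted sum $A_\lambda\mathbf w$. The columns of $A_\lambda\in R^{N\times K}$ are $K$ regularized restorations, and $\bar{\mathbf f}$ denotes their mean. The weights are found from

$$
\begin{aligned}
\min\quad&\|A_\lambda\mathbf w-\mathbf z-\bar{\mathbf f}\|_1\\
\text{s.t.}\quad&w_1+\cdots+w_K=1,\quad\mathbf z\in X_0
\end{aligned}\tag{8}
$$

where $X_0\subset R^N$ is a nonempty box. This is a feasible instance of (1) with $\mathbf x=(\mathbf w,\mathbf z)$, $\mathbf D=[A_\lambda,-\mathbf I]$, $X=R^K\times X_0$, one equality constraint, and no matrix $\mathbf A$. We apply (2) to it directly, rather than the variant in [1] that enforces the equality by projection.

**Corollary 1:** If $0<h<2/3$, then the network (2) applied to (8) converges from every initial state, and the limit of $(\mathbf w(k),\mathbf z(k))$ is an optimal solution of (8).

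*Proof:* Here $\mathbf G$ has two blocks, so the proof of Lemma 1 gives $\|\mathbf{Cv}\|^2\le3\|\mathbf v\|^2$. The coefficient $2h(1-2h)$ in (7) becomes $h(2-3h)>0$, and the rest of the proof is unchanged. ∎

## V. Conclusion

For feasible linear L₁ estimation problems and $0<h<1/2$, the convergence of the network of Xia, Sun, and Zheng follows from the reflection identity (5) and the equality $\|\mathbf{Cv}\|=\|\mathbf C^T\mathbf v\|$, together with LP duality and a standard limit argument. The theorem fails at $h=1/2$, although particular problems such as (8) allow longer steps.
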